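\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Gen}{\mathbb{L}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{In-Silico Integral Control of Stochastic Dimerization:\\ the Critical Gain and Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integral control of the mean dimer level in a population of stochastic cells is considered, using the full master equation. For an infinite population, the gains giving local exponential stability are determined exactly for every choice of the rates and of the reference. They form an interval $(0,k_*)$, where $k_*$ always exceeds the bound of Briat and Khammash and grows like the square root of the reference. Global convergence is proved below a second bound, which is asymptotic to $k_*/2$ for large references. Below that bound, the stationary variance of the average over $N$ cells is also shown to be $O(1/N)$. For a finite population, no gain restriction is needed to track the reference in expectation: every continuous-time ON/OFF proportional-integral controller with positive integral gain and nonnegative proportional gain yields an exponentially ergodic loop, at a rate that may depend on $N$. This last result holds for all networks satisfying two drift inequalities, including gene expression with an mRNA stage and reversible oligomerization, without basal production.
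\end{abstract}

\section{Introduction}

In in-silico control, a computer measures the state of a cell culture and adjusts a stimulus shared by all the cells \cite{Milias,Uhlendorf}. When the reactions are at most of first order, the mean copy numbers obey a finite linear system and classical design methods apply. Dimerization is the simplest situation in which this fails. Briat and Khammash \cite{BK13,BK18} studied a monomer that is produced at a controlled rate, degrades at rate $\gamma_1$, and binds at rate $b$ into a dimer that degrades at rate $\gamma_2$. Their main theorem states that an integral controller locally stabilizes the mean dimer level at any reference $\mu_*$ if its gain satisfies
\begin{equation}\label{eq:BK}
0<k_c<k_{\rm BK}:=2\gamma_2\left(2\gamma_1+\gamma_2+2\sqrt{\gamma_1(\gamma_1+\gamma_2)}\right),
\end{equation}
and that the equilibrium variance of the monomer is at most $2\gamma_2\mu_*/b+1/4$. The theorem concerns an infinite population, its proof regards the variance as an external signal, and its bound is a worst case over $b$ and $\mu_*$. We improve it in three ways.

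The first part of this paper deals with $N$ cells in feedback with their empirical average, as in an experiment. There the gain restriction can be removed. For every finite $N$ and every $k_c>0$, the loop is exponentially ergodic and the expected output converges to $\mu_*$ from every initial state (Theorem~\ref{th:finite}). The result allows proportional action, unequal cells, and any network satisfying Assumption~\ref{ass}. The closest earlier result is the ergodicity of the antithetic controller of \cite{BGK} for unimolecular networks, which also needs no gain bound. That controller is itself a stochastic network inside the cell, whereas the one considered here is a deterministic integrator.

The second part returns to the dimerization network and to the infinite population. For given $\gamma_1,\gamma_2,b,\mu_*$, we replace \eqref{eq:BK} by a necessary and sufficient condition $k_c<k_*$ for local exponential stability of the controlled master equation (Theorem~\ref{th:main}). We always have $k_*>k_{\rm BK}$ and $k_*>2b(\gamma_2-\gamma_1)$, and
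\[
k_*=2\gamma_2\sqrt{8b\gamma_2\mu_*}+O(1)\qquad\text{as }\mu_*\to\infty .
\]
The proof uses two known tools: the thinning relation between annihilating and coalescing particles \cite{AS}, and the gradient formula for birth-death chains \cite{CJ}. Reversibility was used in \cite{BM} to obtain frequency-domain properties of a different mean-field control model.

The third part concerns the same network with gains below a bound $k_g<k_*$, which satisfies $k_g/k_*\to1/2$ as $\mu_*\to\infty$. For these gains, the infinite population converges from every initial law with finite mean, and the output of $N$ cells has stationary variance $O(1/N)$ (Theorem~\ref{th:global}). For large references, global convergence is thus obtained at gains far above \eqref{eq:BK}.\\

\noindent\textbf{Outline.} Section~\ref{sec:prel} defines the controlled population. Finite populations are treated in Section~\ref{sec:finite}. Section~\ref{sec:dimer} contains the local, global and robust results for the dimerization network, followed by an example.\\

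\noindent\textbf{Notations.} We write $\varphi(a):=\max\{0,a\}$. For two laws on $\mathbb{Z}_{\ge0}$, $\Was(P,P')$ is the infimum of $\E|X-X'|$ over their couplings. The Laplace transform of $f$ is $\hat f$, and $*$ denotes convolution on $[0,\infty)$. Unless it has been fixed, a constant $C$ may change from line to line.

\section{Preliminaries on controlled cell populations}\label{sec:prel}

The state of a cell is a vector $n\in\mathbb{Z}_{\ge0}^m$ of copy numbers. An actuated reaction with stoichiometric vector $s_0\ge0$ fires at rate $u\ge0$. There are also finitely many internal reactions, with stoichiometric vectors $s_k\neq0$ and propensities $w_k(n)$ that vanish when $n+s_k\notin\mathbb{Z}^m_{\ge0}$. The generator is
\[
\A_uf(n)=u\,[f(n+s_0)-f(n)]+\sum_{k\ge1}w_k(n)[f(n+s_k)-f(n)].
\]
Consider $N$ cells with states $X^1,\ldots,X^N$. The measured output is the average $y:=N^{-1}\sum_iX^i_\ell$ of species $\ell$, and all the cells receive the input
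\begin{equation}\label{eq:PI}
u=\varphi\big(k_P(\mu_*-y)+k_cI\big),\qquad \dot I=\mu_*-y,
\end{equation}
where $\mu_*>0$, $k_c>0$ and $k_P\ge0$. Then $Z:=(X^1,\ldots,X^N,I)$ is a piecewise deterministic Markov process. Its generator $\Gen$ is the sum of $(\mu_*-y)\partial_I$ and of the generators of the cells.

We use Harris' theorem in the form given in \cite{HM}. Let $\mathcal P$ be a Markov kernel and $\Lambda\ge1$ a function such that $\mathcal P\Lambda\le a\Lambda+B'$ with $a\in(0,1)$. Suppose that, for some $R>2B'/(1-a)$, the measures $\mathcal P(z,\cdot)$ with $\Lambda(z)\le R$ dominate a common nonzero measure. Then $\mathcal P$ has a unique invariant law $\Pi$, and there are $C>0$ and $\theta<1$ such that $|\mathcal P^nf-\Pi(f)|\le C\theta^n\Lambda$ whenever $|f|\le\Lambda$.

\section{Mean control of a finite population}\label{sec:finite}

\subsection{Preliminaries}

\begin{assumption}\label{ass}
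There exist $p\in\mathbb{R}^m_{>0}$, $q\in\mathbb{R}^m_{\ge0}$ with $q^Ts_0>0$, and $c,C>0$ such that, for all $n$,
\[
\sum_{k\ge1}w_k(n)\big(e^{p^Ts_k}-1\big)\le-c\,p^Tn,\qquad
\sum_{k\ge1}w_k(n)\big(e^{-q^Ts_k}-1\big)\le C(1+n_\ell).
\]
\end{assumption}

The first inequality is an exponential form of the linear drift condition of \cite{GBK}. It implies that no internal reaction fires in an empty cell. The second one expresses that a large input cannot be absorbed without raising the output.

\begin{proposition}\label{prop:ex}
Let $r\ge2$ be an integer. The mass-action network
\[
\emptyset\xrightarrow{u}\X{0},\qquad \X{0}\xrightarrow{k_0}\X{0}+\X{1},\qquad
r\X{1}\underset{b'}{\overset{b}{\rightleftharpoons}}\X{2},\qquad
\X{i}\xrightarrow{\gamma_i}\emptyset\quad(i=0,1,2),
\]
with output $\X{2}$, satisfies Assumption~\ref{ass} for all $k_0,b,\gamma_i>0$ and $b'\ge0$. So does the network in which $\X{0}$ is absent and $\X{1}$ is produced at rate $u$.
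\end{proposition}
\begin{proof}
Take $p=(1,\eps,r\eps)$ and $q=(\eps,1,r+1)$. The two sums are
\begin{gather*}
-[\gamma_0(1-e^{-1})-k_0(e^\eps-1)]n_0-\gamma_1(1-e^{-\eps})n_1-\gamma_2(1-e^{-r\eps})n_2,\\
-[k_0(1-e^{-1})-\gamma_0(e^\eps-1)]n_0+\gamma_1(e-1)n_1-b(1-e^{-1})\tbinom{n_1}{r}+O(n_2).
\end{gather*}
Both brackets are positive for small $\eps>0$, and the terms in $n_1$ of the second sum have a bounded positive part. For the second network, delete the first coordinate.
\end{proof}

Suppose that each cell satisfies Assumption~\ref{ass}, possibly with its own network and its own $p,q$. Let $V$ and $W$ be the population averages of $p^TX^i$ and $q^TX^i$. After decreasing $c$ and increasing $C$, we have in every cell
\begin{equation}\label{eq:cell}
e^{-p^Tn}\A_ue^{p^Tn}\le Cu-c\,p^Tn,\quad
e^{q^Tn}\A_ue^{-q^Tn}\le C(1+n_\ell)-cu,\quad n_\ell+q^Tn\le Cp^Tn .
\end{equation}
Keep these constants fixed. Choose $\eps\in(0,1]$ with $\eps C\le1/2$ and $\eps(1+C)Ck_c\le c/2$, put $\eta:=\eps c/C$, and define
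\[
\Lambda:=\Lambda_1+\Lambda_2+\Lambda_3,\qquad
\Lambda_1:=e^{I-\eps W},\quad\Lambda_2:=e^{\eps V},\quad\Lambda_3:=e^{\eps V-\eta I}.
\]
Then $\Lambda\ge1$, and $|I|+V$ is bounded by a multiple of $\log\Lambda$. In particular, the sublevel sets of $\Lambda$ are compact.

\begin{lemma}\label{lem:drift}
We have $\Gen\Lambda\le B-\alpha_0\Lambda$, where $\alpha_0,B>0$ depend only on $c,C,\eps,\mu_*,k_P,k_c$.
\end{lemma}
\begin{proof}
We apply $e^{\theta a}-1\le\theta(e^a-1)$, valid for $\theta\in[0,1]$, with $\theta=\eps/N$. Summing \eqref{eq:cell} over the cells and using $\eta y\le\eps cV$ gives
\begin{equation}\label{eq:three}
\frac{\Gen\Lambda_1}{\Lambda_1}\le\mu_*+\frac12-\frac y2-\eps cu,\qquad
\frac{\Gen\Lambda_2}{\Lambda_2}\le\eps(Cu-cV),\qquad
\frac{\Gen\Lambda_3}{\Lambda_3}\le-\eta\mu_*+\eps Cu .
\end{equation}
By \eqref{eq:PI}, $k_c\varphi(I)\le u+k_Py$ and $u\le\varphi(k_P\mu_*+k_cI)$. The first of these shows that $\Gen\Lambda_1\le-2\Lambda_1$ when $I$ is large. As $\Lambda_1\le e^I$, we get $\Gen\Lambda_1\le B_1-2\Lambda_1$ everywhere. The second shows that $ue^{-\eta I}$ is bounded, so that $\Gen\Lambda_3\le-\eta\mu_*\Lambda_3+B_2\Lambda_2$.

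It remains to bound
\[
J:=\Gen\Lambda_2+(B_2+1)\Lambda_2\le(\eps Cu+B_2+1-\eps cV)e^{\eps V}.
\]
If $J>0$, then $\eps V\le(\eps Cu+B_2+1)/c$. The choice of $\eps$ then gives $\eps(V+W)\le\varphi(I)/2+B_3$, and hence
\[
J\le B_4(1+\varphi(I))e^{\varphi(I)/2-\eps W}\le\Lambda_1+B_5 .
\]
Adding the three estimates proves the lemma with $\alpha_0=\min\{1,\eta\mu_*\}$.
\end{proof}

\subsection{Global stabilization and output tracking}

\begin{theorem}\label{th:finite}
Let $N$ be finite and let every cell satisfy Assumption~\ref{ass}. For all $\mu_*>0$, $k_c>0$ and $k_P\ge0$, the process $Z$ is nonexplosive and has a unique stationary law $\Pi$. There are $C_N,\alpha_N>0$ such that
\[
|\E_z[f(Z(t))]-\Pi(f)|\le C_N\Lambda(z)e^{-\alpha_Nt}
\]
for all initial states $z$ and all measurable $f$ with $|f|\le\Lambda$. Moreover $\Pi(y)=\mu_*$, so that $\E_z[y(t)]\to\mu_*$ exponentially.
\end{theorem}
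\begin{proof}
Lemma~\ref{lem:drift} and Dynkin's formula, stopped on leaving sublevel sets, give nonexplosion and
\begin{equation}\label{eq:PLambda}
\mathcal P_t\Lambda\le e^{-\alpha_0t}\Lambda+(B/\alpha_0)(1-e^{-\alpha_0t}),
\end{equation}
where $\mathcal P_t$ is the semigroup of $Z$. To apply Harris' theorem, we need a minorization of some $\mathcal P_T$ on the compact set $\mathcal K:=\{\Lambda\le3B/\alpha_0\}$.

\step{Step 1. Reachable states.} For one cell with $u=0$, \eqref{eq:cell} gives $\E[p^TX(t)]\to0$. Every state can therefore be emptied by a finite sequence of internal reactions.

Conversely, some state with $n_\ell>\mu_*$ is reachable from $0$ when $u>0$. Otherwise, a large constant input would give $\A_ue^{-q^Tn}\le-e^{-q^Tn}$ on all reachable states, and so $\E[e^{-q^TX(t)}]\le e^{-t}$. This contradicts Jensen's inequality, because $\E[q^TX(t)]$ is bounded by \eqref{eq:cell}. Treating the cells in turn, we obtain a sequence of reactions leading from the empty population to a configuration $X^\circ$ with output $y^\circ>\mu_*$.

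\step{Step 2. Minorization.} Fix an emptying sequence of internal reactions for $X^\circ$ and for each of the finitely many configurations occurring in $\mathcal K$. Starting in $\mathcal K$, consider the histories on $[0,T]$ in which only the following reactions fire:
\begin{enumerate}[(i)]
\item the emptying sequence of the initial configuration, during $(0,1)$;
\item the sequence leading to $X^\circ$, during $(T_1,T_1+1)$;
\item the emptying sequence of $X^\circ$, which begins at time $T_1+1+\tau$ with $0<\tau<T-T_1-2$ and ends within one time unit.
\end{enumerate}
Since $\dot I=\mu_*$ while the cells are empty, we can fix $T_1\ge1$ so that $u\ge1$ throughout (ii). Measure the firing times in (iii) from the first one. Then
\[
I(T)=\mu_*T-y^\circ\tau+\xi,
\]
where $\xi$ does not depend on $\tau$ and is bounded uniformly in $T$, in the initial state and in the other firing times. As $y^\circ>\mu_*$, we can fix $T$ so large that $I(T)$ sweeps all of $[0,1]$ when $\tau$ varies.

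Along these histories the total jump rate is bounded above, and the rates of the prescribed reactions are bounded away from zero. The joint density of the firing times is therefore bounded away from zero. The change of variable $\tau\mapsto I(T)$ shows that $\mathcal P_T(z,\cdot)$ dominates a fixed positive multiple of $\delta_0\otimes\mathrm{Leb}_{[0,1]}$ for all $z\in\mathcal K$.

\step{Step 3. Tracking.} Harris' theorem gives a unique invariant law $\Pi$ for $\mathcal P_T$. Each $\Pi\mathcal P_t$ is also invariant for $\mathcal P_T$, so it equals $\Pi$. The geometric estimate extends to all times by \eqref{eq:PLambda}. Under $\Pi$, the variables $I$ and $y$ are integrable, and $0=\E_\Pi[I(1)-I(0)]=\mu_*-\Pi(y)$.
\end{proof}

Convergence of the expected output does not exclude large oscillations of its sample paths. The next section determines how the gain matters when the population is large.

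\section{Mean control of the dimer in a large population}\label{sec:dimer}

\subsection{The model}

From now on all the cells carry the network of \cite{BK18},
\begin{equation}\label{eq:net}
\emptyset\xrightarrow{u}\X{1},\qquad \X{1}+\X{1}\xrightarrow{b}\X{2},\qquad
\X{1}\xrightarrow{\gamma_1}\emptyset,\qquad\X{2}\xrightarrow{\gamma_2}\emptyset,
\end{equation}
with $b,\gamma_1,\gamma_2>0$ and binding propensity $b\binom{n_1}{2}$. The controller is
\begin{equation}\label{eq:ctrl}
u=k_c\varphi(I),\qquad\dot I=\mu_*-x_2,\qquad k_c>0 .
\end{equation}
For finite $N$, $x_1$ and $x_2$ are the population averages of the two species. For $N=\infty$, they are the expectations in one cell.

The monomer count is a Markov chain by itself. For $N=\infty$, the state is therefore $(P,x_2,I)$, where $P$ is the law of $X_1$, always assumed to have a finite mean, and $0\le x_2<\infty$. The law $P$ solves the master equation with input $u$, and
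\begin{equation}\label{eq:mass}
\frac{d}{dt}(x_1+2x_2)=u-\gamma_1x_1-2\gamma_2x_2 .
\end{equation}
The distance to an equilibrium $(P^*,\mu_*,I^*)$ is $\delta:=\Was(P,P^*)+|x_2-\mu_*|+|I-I^*|$. The equilibrium is \emph{locally exponentially stable} if there are $C,\alpha>0$ such that $\delta(t)\le Ce^{-\alpha t}\delta(0)$ whenever $\delta(0)$ is small enough. We set
\[
\sigma:=\sqrt{8b\gamma_2\mu_*}.
\]

\subsection{Main difficulties}

The equation for $x_1$ involves the variance of $X_1$. This variance responds dynamically to $u$, so it belongs to the feedback loop. The issue is raised in \cite[Remark 9]{BK13}, where the variance is taken to be either independent of $I$ or a static increasing function of it. An exact criterion requires the response of the whole distribution. However, the monomer chain is neither reversible nor monotone, because it jumps by two. We therefore compute its response through an auxiliary chain that has both properties.

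\subsection{Preliminary results}

The first estimate is a standard coupling bound; compare \cite[Lemma 10]{AS}.

\begin{lemma}\label{lem:W}
The monomer laws $P,P'$ driven by continuous inputs $u,u'\ge0$ satisfy
\begin{equation}\label{eq:W}
\Was(P(t),P'(t))\le e^{-\gamma_1t}\Was(P(0),P'(0))+\int_0^te^{-\gamma_1(t-s)}|u(s)-u'(s)|\,ds .
\end{equation}
For $N=\infty$, the closed loop has a unique solution on $[0,\infty)$, and $x_1,x_2,I$ are bounded.
\end{lemma}
\begin{proof}
Let each reaction fire jointly in two copies at the smaller of its two rates. Unmatched births occur at rate $|u-u'|$ and increase $|X-X'|$ by at most one. Unmatched degradations occur at rate $\gamma_1|X-X'|$ and decrease it by one. An unmatched binding changes a distance $k\ge1$ into $|k-2|\le k$. This proves \eqref{eq:W}.

The causal map $u\mapsto x_1$ is thus Lipschitz, and Picard iteration in \eqref{eq:ctrl}--\eqref{eq:mass} gives existence and uniqueness. The expected number of reactions in bounded time is finite, so Dynkin's formula holds for linear functions. By Proposition~\ref{prop:ex} and $a\le e^a-1$, the inequalities \eqref{eq:three} hold with expectations in place of averages and $d/dt$ in place of $\Gen$. The proof of Lemma~\ref{lem:drift} then gives $\dot\Lambda\le B-\alpha_0\Lambda$, hence boundedness.
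\end{proof}

Let $Y$ be the birth-death chain with birth rate $2u$ and death rates $d_k:=\gamma_1k+b\binom k2$. The next lemma is the thinning relation of \cite[Corollary 3]{AS}, with immigration added.

\begin{lemma}\label{lem:thin}
Let $u$ be deterministic. If $X_1(t)$ has the law of a $\mathrm{Binomial}(Y(t),1/2)$ variable at $t=0$, then it does so for all $t\ge0$.
\end{lemma}
\begin{proof}
Let particles arrive at rate $2u$, die at rate $\gamma_1$ each, and merge at rate $b$ per pair. Their number is $Y$. Give the initial and the arriving particles independent uniform marks in $\{0,1\}$, and add marks modulo two at each merger. The number of particles marked $1$ evolves as $X_1$. Given the unmarked history, the current marks are sums over disjoint nonempty sets of original marks, so they are independent and uniform.
\end{proof}

\begin{proposition}\label{prop:eq}
For $N=\infty$, the loop has exactly one equilibrium. Its input $u^*=k_cI^*$, its monomer mean $x_1^*$ and its monomer variance $v^*$ do not depend on $k_c$, and
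\begin{equation}\label{eq:eq}
u^*=\gamma_1x_1^*+2\gamma_2\mu_*,\qquad
\frac{\sigma}{2b}<x_1^*<\frac{\sigma}{2b}+\frac12,\qquad \frac{x_1^*}{2}<v^*<x_1^* .
\end{equation}
\end{proposition}
\begin{proof}
For a constant input $u$, the chain $Y$ has the reversible law $\pi_k\propto(2u)^k/(d_1\cdots d_k)$. By Lemmas~\ref{lem:W} and \ref{lem:thin}, the thinning of $\pi$ is the only stationary monomer law with finite mean. The dimer balance $\frac b2\E[X_1(X_1-1)]=\gamma_2\mu_*$ becomes
\begin{equation}\label{eq:fac}
\E_\pi[Y(Y-1)]=\sigma^2/b^2 .
\end{equation}
The left side tends to $0$ as $u\to0$ and to $\infty$ as $u\to\infty$. Its derivative in $\log u$ is $\mathrm{Cov}_\pi(Y,Y(Y-1))>0$. So \eqref{eq:fac} has a unique solution $u^*$, and \eqref{eq:mass} gives the first relation.

The sequence $\rho_k:=(k+1)\pi_{k+1}/\pi_k=2u^*/(\gamma_1+bk/2)$ is strictly decreasing. Chebyshev's association inequality gives
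\[
\E_\pi[Y(Y-1)]=\E_\pi[Y\rho_Y]<\E_\pi[Y]\,\E_\pi[\rho_Y]=\E_\pi[Y]^2 .
\]
Hence $0<\mathrm{Var}_\pi Y<\E_\pi Y$, and \eqref{eq:fac} yields $\sigma/b<\E_\pi Y<\sigma/b+1$. Finally, $x_1^*=\E_\pi Y/2$ and $v^*=(\E_\pi Y+\mathrm{Var}_\pi Y)/4$.
\end{proof}

The equilibrium variance is therefore of order $\sqrt{\mu_*}$ for large references, whereas the bound in \cite{BK18} is linear in $\mu_*$.

From now on, $\pi$ is the law associated with $u^*$, and $\beta:=2u^*$. On $\ell^2(\pi)$, define
\[
(Hf)_k:=\beta(f_k-f_{k+1})+d_k(f_k-f_{k-1})+bkf_k .
\]
This is a Jacobi operator whose symmetrized off-diagonal entries are $O(k)$. By Carleman's criterion, it is essentially self-adjoint on finitely supported sequences. Its quadratic form is
\begin{equation}\label{eq:form}
\langle f,Hf\rangle_\pi=\sum_{k\ge0}\pi_k\big(\beta|f_{k+1}-f_k|^2+bk|f_k|^2\big),
\end{equation}
so $H$ is nonnegative and injective. Let $\varrho$ be the spectral measure of $\gamma_1+H$ at the constant sequence $\one$. It is a probability measure on $(\gamma_1,\infty)$. Since $(H\one)_k=bk$, it is not a point mass, and
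\begin{equation}\label{eq:mom}
\int(\lambda-\gamma_1)\,d\varrho=b\,\E_\pi Y,\qquad\int(\lambda-\gamma_1)^2d\varrho=b^2\,\E_\pi Y^2 .
\end{equation}
We put $M(t):=\int e^{-\lambda t}\varrho(d\lambda)$ and $g:=x_1^*/u^*$.

\begin{lemma}\label{lem:resp}
Let $u\ge0$ be continuous and $\tilde u:=u-u^*$. Let $x_1^*+h(t)$ be the mean of the monomer chain driven by $u$ and started from $P^*$. Then, for all $T>0$,
\begin{enumerate}[(a)]
\item $|h(T)-(M*\tilde u)(T)|\le2\int_0^T|\tilde u(s)|\,ds\cdot\int_0^Te^{-\gamma_1(T-s)}|\tilde u(s)|\,ds$;
\item $\int_0^Th^2\,dt\le g^2\int_0^T\tilde u^2\,dt$;
\item $\int_0^T\tilde u\,\dot h\,dt\ge0$, and $\dot h\le0$ whenever $u=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Couple two copies of $Y$ started from $k$ and $k+1$ at time $s$. They differ by one until they meet, which happens at rate $d_{Y+1}-d_Y=\gamma_1+bY$, where $Y$ is the lower copy. Thus $f_k(s):=\E[Y(t)\mid Y(s)=k]$ satisfies the gradient formula (cf.\ \cite{CJ})
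\[
f_{k+1}(s)-f_k(s)=\E\Big[e^{-\int_s^t(\gamma_1+bY)}\,\Big|\,Y(s)=k\Big].
\]
Let $K(t,s)$ be the $\pi$-average of this quantity. The backward equation and detailed balance give $-\partial_s\sum_k\pi_kf_k(s)=2\tilde u(s)K(t,s)$. Integrating and using Lemma~\ref{lem:thin}, we obtain
\begin{equation}\label{eq:K}
h(t)=\int_0^tK(t,s)\tilde u(s)\,ds .
\end{equation}

\step{Proof of (a).} For $u\equiv u^*$, the Feynman--Kac formula gives $K(t,s)=M(t-s)$. The chains with inputs $u$ and $u^*$ can be coupled to agree on $[s,t]$ except with probability at most $2\int_s^t|\tilde u|$. Hence $|K(t,s)-M(t-s)|\le2e^{-\gamma_1(t-s)}\int_s^t|\tilde u|$.

\step{Proof of (b).} The chain $Y$ is stochastically increasing in its input and in its initial state. So $0\le K(t,s)\le K_0(t-s)$, where $K_0$ is the kernel for $u\equiv0$. For that input $h(t)\to-x_1^*$, and \eqref{eq:K} shows that $\int_0^\infty K_0=g$. Young's inequality proves (b).

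\step{Proof of (c).} We have $\dot h=u-D$ with $D:=\E[d_Y]/2\ge0$, which gives the second claim. Fix $a>u^*$. Let $Y'$ have input $\max\{u,a\}$ and start from the stationary law for the input $a$. It dominates both $Y$ and the stationary chain with input $a$. Therefore $D':=\E[d_{Y'}]/2\ge\max\{D,a\}$ and $\E Y'(T)\ge\E Y'(0)$, so
\[
\int_0^T1_{\{u>a\}}\dot h\,dt\ge\int_0^T(\max\{u,a\}-D')\,dt=\tfrac12\big(\E Y'(T)-\E Y'(0)\big)\ge0 .
\]
For $0<a<u^*$, the same comparison with the input $\min\{u,a\}$ gives $\int_0^T1_{\{u<a\}}\dot h\,dt\le0$. We conclude by writing $\tilde u=\int_{u^*}^\infty1_{\{u>a\}}da-\int_0^{u^*}1_{\{u<a\}}da$.
\end{proof}

Statement (c) is a counterclockwise property in the sense of \cite{Angeli}. The comparison with $\max\{u,a\}$ follows the idea of Crandall and Tartar \cite{CT}.

\subsection{Nominal stabilization result}

\begin{theorem}[Main stabilization result]\label{th:main}
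Let $\gamma_1,\gamma_2,b,\mu_*,k_c>0$ and $N=\infty$. The equation
\begin{equation}\label{eq:omega}
\int\frac{(\lambda-\gamma_1)(\omega^2-\gamma_2\lambda)}{\omega^2+\lambda^2}\,\varrho(d\lambda)=0
\end{equation}
has a unique solution $\omega_*>0$. The equilibrium of \eqref{eq:net}--\eqref{eq:ctrl} is locally exponentially stable if and only if
\begin{equation}\label{eq:kstar}
k_c<k_*:=2\gamma_2\left(\int\frac{\lambda-\gamma_1}{\omega_*^2+\lambda^2}\,\varrho(d\lambda)\right)^{-1}.
\end{equation}
The critical gain satisfies $k_*>k_{\rm BK}$, as well as
\begin{align}
k_*&>2\gamma_2\left(\gamma_1+\gamma_2+\max\left\{\sigma-\frac b2,\ b\Big(1-\frac{\gamma_1}{\gamma_2}\Big)\right\}\right),\label{eq:lower}\\
k_*&<\frac{2\gamma_2}{\sigma}(\sigma+b+\gamma_1)(\sigma+b+\gamma_1+\gamma_2).\label{eq:upper}
\end{align}
In particular, $k_*=2\gamma_2\sigma+O(1)$ as $\mu_*\to\infty$ with the rates fixed.
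\end{theorem}
\begin{proof}
Put $\kappa:=k_c/2$, $U:=k_cI-u^*$, $\xi_1:=x_1-x_1^*$, $\xi_2:=2(x_2-\mu_*)$ and $z:=\xi_1+\xi_2$. Then
\begin{equation}\label{eq:dev}
\dot U=-\kappa\xi_2,\qquad\dot z=\tilde u-\gamma_1\xi_1-\gamma_2\xi_2,\qquad\tilde u=\max\{U,-u^*\}.
\end{equation}

\step{The characteristic function.} As long as $u>0$, we have $\tilde u=U$. By Lemmas~\ref{lem:W} and \ref{lem:resp}(a), $\xi_1=M*U+r$ with
\begin{equation}\label{eq:r}
|r(t)|\le e^{-\gamma_1t}\Was(P(0),P^*)+2\int_0^t|U(s)|\,ds\cdot\int_0^te^{-\gamma_1(t-s)}|U(s)|\,ds .
\end{equation}
With $r$ regarded as a forcing term, this is a linear Volterra system. Its Laplace transform is
\begin{equation}\label{eq:lap}
\Delta(s)\hat U(s)=(s+\gamma_2)U(0)-\kappa z(0)+\kappa(s+\gamma_1)\hat r(s),
\end{equation}
where
\[
\Delta(s):=s(s+\gamma_2)+\kappa G(s),\qquad
G(s):=1-(s+\gamma_1)\hat M(s)=\int\frac{\lambda-\gamma_1}{s+\lambda}\,\varrho(d\lambda).
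\]
The function $G$ is analytic with $|G|\le1$ on $\Re s>-\gamma_1$, and $G(0)>0$.

\step{Location of the zeros.} We have $G(\ii\omega)=Q_2+\gamma_1Q_1-\ii\omega Q_1$, where
\[
Q_n:=\int\frac{(\lambda-\gamma_1)^n}{\omega^2+\lambda^2}\,\varrho(d\lambda),\qquad n=1,2 .
\]
For $\omega>0$, the equation $\Delta(\ii\omega)=0$ is thus equivalent to
\begin{equation}\label{eq:cross}
\kappa Q_1=\gamma_2,\qquad\omega^2Q_1=\gamma_2(Q_2+\gamma_1Q_1).
\end{equation}
The second equation is \eqref{eq:omega}. The left side of \eqref{eq:omega} is continuous and strictly increasing in $\omega$, negative at $0$, and tends to $b\E_\pi Y>0$. So $\omega_*$ exists and is unique, and $\Delta$ vanishes on the imaginary axis exactly when $k_c=k_*$.

Zeros with $\Re s\ge0$ satisfy $|s|^2\le\kappa$. By the argument principle, their number is constant for $k_c\in(0,k_*)$ and for $k_c\in(k_*,\infty)$. For small $\kappa$ there are none, since such a zero would be close to $0$ and $s=-\kappa G(s)/(s+\gamma_2)$ would have negative real part. For $\kappa\to\infty$, put $s=\kappa^{1/3}\zeta$. Then $s\Delta(s)/\kappa\to\zeta^3+b\E_\pi Y$ locally uniformly on $\Re\zeta>0$, and Hurwitz's theorem gives a zero in that half-plane. Hence $\Delta$ has no zero in $\Re s\ge0$ if and only if $k_c<k_*$.

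\step{Sufficiency.} Let $k_c<k_*$. Choose $0<2\alpha<\min\{\gamma_1,\gamma_2\}$ such that $\Delta$ has no zero in $\Re s\ge-2\alpha$. In this half-plane, $1/\Delta$ and $(s+\gamma_i)/\Delta-1/(s+\gamma_1)$ are $O(|s|^{-2})$. By Laplace inversion, $1/\Delta$ and $(s+\gamma_i)/\Delta$, $i=1,2$, are transforms of functions that are $O(e^{-2\alpha t})$.

Suppose that $u>0$ on $[0,T]$, and let $U_T:=\sup_{t\le T}e^{\alpha t}|U(t)|$. By \eqref{eq:r}, $|r(t)|\le Ce^{-\alpha t}(\delta(0)+U_T^2)$ on $[0,T]$. Extend $r$ by zero, which does not change the solution of the linear system on $[0,T]$. Then \eqref{eq:lap} gives
\[
U_T\le C(\delta(0)+U_T^2),
\]
with $C$ independent of $T$. For small $\delta(0)$, continuity in $T$ shows that $U_T\le2C\delta(0)<u^*$ for all $T$, so that $u$ remains positive. The bound $\delta(t)\le C'e^{-\alpha t}\delta(0)$ now follows from \eqref{eq:W} and from $\dot z=-\gamma_2z+U+(\gamma_2-\gamma_1)\xi_1$.

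\step{Necessity.} Suppose that the equilibrium is locally exponentially stable and that $\Delta(s_0)=0$ with $\Re s_0\ge0$. Start from $P(0)=P^*$, $x_2(0)=\mu_*$ and $U(0)=\eps$ small. Then $|U(t)|\le C\eps e^{-\alpha t}$, the input remains positive, and $\int_0^\infty|r|=O(\eps^2)$ by \eqref{eq:r}. At $s_0$, equation \eqref{eq:lap} reads $0=(s_0+\gamma_2)\eps+O(\eps^2)$, which is impossible as $\eps\to0$.

\step{Comparison with $k_{\rm BK}$.} In the rest of the proof $\omega=\omega_*$. Put $a:=Q_2/Q_1$ and $\lambda_*:=a+\gamma_1$. By \eqref{eq:cross}, $\omega^2=\gamma_2\lambda_*$. Since $\varrho$ is not a point mass, the Cauchy--Schwarz inequality gives
\[
Q_1^2(\lambda_*^2+\omega^2)=|G(\ii\omega)|^2<Q_2=aQ_1 .
\]
Consequently
\begin{equation}\label{eq:F}
k_*=\frac{2\gamma_2}{Q_1}>2\gamma_2\left(a+2\gamma_1+\gamma_2+\frac{\gamma_1(\gamma_1+\gamma_2)}{a}\right)\ge k_{\rm BK}.
\end{equation}
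This also gives $k_*>2\gamma_2(\lambda_*+\gamma_1+\gamma_2)$, so \eqref{eq:lower} reduces to two lower bounds on $\lambda_*$.

\step{Large references.} For any positive sequence $\psi$, we have $H\ge\inf_k(H\psi)_k/\psi_k$. This follows by inserting $2|f_kf_{k+1}|\le|f_k|^2\psi_{k+1}/\psi_k+|f_{k+1}|^2\psi_k/\psi_{k+1}$ in \eqref{eq:form} for finitely supported $f$. With $\psi_k=1/(k+2\gamma_1/b)$, we find
\[
\gamma_1+\frac{(H\psi)_k}{\psi_k}=\frac{\beta}{k+1+2\gamma_1/b}+\frac b2\Big(k+\frac{2\gamma_1}{b}\Big)\ge\sqrt{2b\beta}-\frac b2\ge\sigma-\frac b2,
\]
because $\beta>4\gamma_2\mu_*$. As $\lambda_*$ is a weighted mean of points in the support of $\varrho$, we get $\lambda_*\ge\sigma-b/2$.

\step{Fast binding.} We claim that $b\le\lambda_*+b\gamma_1/\gamma_2$, and we may assume that $b>\lambda_*$. Let $f:=(\ii\omega+\gamma_1+H)^{-1}\one$, $w:=Hf$ and $\theta:=f_0-f_1$. Then $Q_1=\langle f,Hf\rangle_\pi$ and $Q_2=\|w\|_\pi^2$. From $w_0=\beta\theta$ and $w=\one-(\ii\omega+\gamma_1)f$, we get $w_1=(\ii\omega+\gamma_1+\beta)\theta$. Using \eqref{eq:form} and $\beta\pi_0=\gamma_1\pi_1$, and then completing squares, we obtain
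\begin{align*}
Q_1&=2\Re\langle f,w\rangle_\pi-\langle f,Hf\rangle_\pi\\
&\le\gamma_1\pi_1|\theta|^2+2\gamma_1\pi_1\Re(\bar f_1\theta)+\sum_{k\ge1}\pi_k\big(2\Re(\bar f_kw_k)-b|f_k|^2\big)\\
&\le\gamma_1\pi_1|\theta|^2+\frac{\pi_1}{b}|w_1+\gamma_1\theta|^2+\frac1b\sum_{k\ge2}\pi_k|w_k|^2 .
\end{align*}
Hence $bQ_1\le Q_2+\gamma_1(b+3\gamma_1+2\beta)\pi_1|\theta|^2$. Since $\pi_1|w_1|^2\le Q_2$, it follows that
\[
b\le a+\gamma_1\,\frac{a(b+3\gamma_1+2\beta)}{\omega^2+(\gamma_1+\beta)^2}.
\]
The arithmetic-geometric mean inequality and $b>\lambda_*=a+\gamma_1$ give
\[
\Big(1+\frac{\lambda_*b}{\omega^2}\Big)\big(\omega^2+(\gamma_1+\beta)^2\big)\ge\lambda_*b+2\sqrt{\lambda_*b}\,(\gamma_1+\beta)\ge a(b+3\gamma_1+2\beta).
\]
Thus $b\le a+\gamma_1(1+\lambda_*b/\omega^2)=\lambda_*+b\gamma_1/\gamma_2$, and \eqref{eq:lower} is proved.

\step{Upper bound.} Let $\nu$ be the probability measure proportional to $(\lambda-\gamma_1)\varrho(d\lambda)$. By \eqref{eq:mom}, \eqref{eq:fac} and $b\E_\pi Y>\sigma$, its mean satisfies
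\[
\bar\lambda=\gamma_1+b\,\E_\pi Y^2/\E_\pi Y<\gamma_1+b+\sigma .
\]
The number $\lambda_*$ is the mean of $\nu$ reweighted by the decreasing function $1/(\omega^2+\lambda^2)$, so $\lambda_*\le\bar\lambda$.

Put $\Gamma:=b\E_\pi Y/G(\ii\omega)$ and $\phi(\lambda):=\Gamma/(\ii\omega+\lambda)-1$. Then $\int\phi\,d\nu=0$. Integrating $(\ii\omega+\lambda)(1+\phi)=\Gamma$ against $(1-\bar\phi)\,d\nu$ and taking real parts gives
\[
\Re\Gamma=\bar\lambda-\int\lambda|\phi|^2d\nu\le\bar\lambda .
\]
On the other hand, $\Delta(\ii\omega)=0$ at $k_c=k_*$ gives $\Re(1/G(\ii\omega))=k_*/(2(\omega^2+\gamma_2^2))$. Therefore $k_*\le2\gamma_2(\lambda_*+\gamma_2)\bar\lambda/(b\E_\pi Y)$, which implies \eqref{eq:upper}.
\end{proof}

The middle expression in \eqref{eq:F} is the Routh--Hurwitz bound of \cite{BK18}, evaluated at an effective rate $a$ that accounts for all the moments. Note also that when $\gamma_2>\gamma_1$, any gain $k_c\le2b(\gamma_2-\gamma_1)$ is locally stabilizing for all references at once.

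\subsection{Global stabilization result}

The global analysis treats finite and infinite populations together. For finite $N$, the input is random, and $h$ denotes the function of Lemma~\ref{lem:resp} computed along its realized path. We first compare $h$ with the empirical average.

\begin{lemma}\label{lem:N}
Let $k_c>0$, and start $N<\infty$ empty cells with $I(0)=0$. Then every moment of $I,x_1,x_2$ is bounded uniformly in $t$ and $N$. Moreover, with $C$ independent of $t$ and $N$,
\[
\E\big[(x_1(t)-x_1^*-h(t))^2\big]\le C(e^{-\gamma_1t}+1/N).
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:PLambda}, whose constants do not depend on $N$. For each integer $k\ge1$, Young's inequality gives $\Gen(X_1^i)^k\le C_k(1+u)^k-\gamma_1(X_1^i)^k/2$. The moments of each $X_1^i$ are therefore uniformly bounded too.

With $a_n:=b\binom n2$, the monomer master equation for the tails $T_n:=P([n,\infty))$, $n\ge1$, is
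\[
\dot T_n=u(T_{n-1}-T_n)-(\gamma_1n+a_n)(T_n-T_{n+1})-a_{n+1}(T_{n+1}-T_{n+2}),\qquad T_0=1 .
\]
Let $A$ be the matrix of its linear part. Column $n$ has diagonal entry $-(u+\gamma_1n+a_n)$. Its other nonzero entries are among $u$, $(\gamma_1-b)(n-1)$ and $a_{n-1}$, so their absolute values sum to at most $|A_{nn}|-\gamma_1$.

Let $\tau_n$ be the $n$th tail of the empirical monomer distribution, minus that of the solution of the master equation driven by the realized input from $P^*$. Then $\sum_n\tau_n=x_1-x_1^*-h$, and $\tau$ has drift $A\tau$. Define
\[
\theta_n:=N^{-1/2}n^{-4},\qquad\psi_n:=\sqrt{\tau_n^2+\theta_n^2},\qquad\Psi:=\sum_{n\ge1}\psi_n .
\]
Both distributions have moments of all orders, so the series below converge absolutely. The first-order part of the drift of $\Psi$ is
\begin{align*}
\sum_n\frac{\tau_n}{\psi_n}(A\tau)_n&\le\sum_n\Big(-|A_{nn}|\frac{\tau_n^2}{\psi_n}+(|A_{nn}|-\gamma_1)\psi_n\Big)\\
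&\le-\gamma_1\Psi+\sum_n|A_{nn}|\theta_n\le-\gamma_1\Psi+C(1+u)N^{-1/2}.
\end{align*}

A cell with $n$ monomers changes its monomer count at rate at most $C(1+u)(1+n)^2$. Each such jump changes at most two tails, of index at most $n+1$, by $1/N$. The second derivative of $\psi_k$ in $\tau_k$ is at most $1/\theta_k$, so the Taylor remainder of the jump is at most $N^{-3/2}(1+n)^4$. Hence $\Psi$ has drift at most $-\gamma_1\Psi+N^{-1/2}R$, where
\[
R:=C(1+u)\frac1N\sum_i(1+X_1^i)^6 .
\]
The jumps of $\Psi$ are at most $2/N$, so $\Psi^2$ has drift at most $-\gamma_1\Psi^2+(R^2/\gamma_1+4R)/N$. Both $\Psi(0)$ and $\E R^2$ are bounded uniformly. Dynkin's formula for $e^{\gamma_1t}\Psi^2$, with localization and Fatou's lemma, gives $\E\Psi(t)^2\le C(e^{-\gamma_1t}+1/N)$. Since $|\sum_n\tau_n|\le\Psi$, the lemma follows.
\end{proof}

\begin{theorem}[Global stabilization result]\label{th:global}
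Let $\gamma_1,\gamma_2,b,\mu_*>0$ and $k_g:=2\gamma_2u^*/x_1^*$. Then $k_g<k_*$ and
\begin{equation}\label{eq:kg}
2\gamma_1\gamma_2+\frac{\gamma_2\sigma^2}{\sigma+b}<k_g<2\gamma_1\gamma_2+\gamma_2\sigma,
\end{equation}
so that $k_g/k_*\to1/2$ as $\mu_*\to\infty$. If $0<k_c<k_g$, the loop \eqref{eq:net}--\eqref{eq:ctrl} has the following properties.
\begin{enumerate}[(a)]
\item For $N=\infty$, the equilibrium is locally exponentially stable, and $\delta(t)\to0$ exponentially from every initial state with finite means.
\item For every finite $N$, the stationary law satisfies $\E_\Pi[(x_2-\mu_*)^2]\le C/N$, where $C$ does not depend on $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bounds \eqref{eq:kg} follow from \eqref{eq:eq}. The proof of Lemma~\ref{lem:resp}(b) gives $M\le K_0$. Hence $Q_1<\int\lambda^{-1}d\varrho=\int_0^\infty M\le g$, that is, $k_*>2\gamma_2/g=k_g$.

For $N=\infty$, fix any initial state. For finite $N$, start as in Lemma~\ref{lem:N}. We keep the variables of \eqref{eq:dev} and write
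\[
\chi:=\tilde u-\gamma_1\xi_1,\qquad\langle f_1,f_2\rangle:=\E\int_0^Tf_1f_2\,dt,\qquad\vartheta:=\sqrt{1+T/N},
\]
with $\|\cdot\|$ the associated norm and $\vartheta=1$ if $N=\infty$. All constants below are independent of $T$ and $N$. By Lemmas~\ref{lem:W}, \ref{lem:resp}(b) and \ref{lem:N},
\begin{equation}\label{eq:approx}
\|\xi_1-h\|\le C\vartheta,\qquad\|h\|\le g\|\tilde u\| .
\end{equation}
Moreover, $U(T)$, $z(T)$ and, by \eqref{eq:W}, $h(T)$ have bounded second moments.

\step{Step 1. Balance equations.} For finite $N$, the equation for $z$ in \eqref{eq:dev} has an additional martingale term. Binding does not change $z$, so the predictable quadratic variation of this term grows at rate $(u+\gamma_1x_1+4\gamma_2x_2)/N$. We apply Dynkin's formula, or the chain rule when $N=\infty$, to $\int_0^U\max\{s,-u^*\}\,ds$, to $z^2/2$ and to $Uz-\gamma_2U^2/(2\kappa)$. This gives
\begin{equation}\label{eq:bal}
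\langle\tilde u,\xi_2\rangle=O(1),\qquad
\langle z,\chi\rangle=\gamma_2\langle z,\xi_2\rangle+O(\vartheta^2),\qquad
\langle U,\chi\rangle=\kappa\langle z,\xi_2\rangle+O(1).
\end{equation}
The second relation can be written $\gamma_2\|z\|^2=\langle z,\chi+\gamma_2\xi_1\rangle+O(\vartheta^2)$. Together with \eqref{eq:approx}, it yields
\begin{equation}\label{eq:xi}
\|\xi_1\|+\|\xi_2\|\le C(\|\tilde u\|+\vartheta).
\end{equation}

\step{Step 2. The ON/OFF nonlinearity.} Whenever $U\ne\tilde u$, we have $U<\tilde u$ and $u=0$. At such times $\chi=-2\gamma_2\mu_*-\gamma_1x_1<0$ and $\dot h\le0$. Thus $U\chi\ge\tilde u\chi$ and $U\dot h\ge\tilde u\dot h$ at all times. Integration by parts and Lemma~\ref{lem:resp}(c) give
\begin{equation}\label{eq:ccw}
\kappa\langle\xi_2,h\rangle=\langle U,\dot h\rangle-\E[U(T)h(T)]\ge-C .
\end{equation}

\step{Step 3. Closing the loop.} From \eqref{eq:bal} and $U\chi\ge\tilde u\chi$, we get
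\[
\frac{\gamma_2}{\kappa}\langle\tilde u,\chi\rangle\le\langle z,\chi\rangle+O(\vartheta^2)
=\langle\xi_1,\chi\rangle-\gamma_1\langle\xi_2,\xi_1\rangle+O(\vartheta^2).
\]
Replace $\xi_1$ by $h$ throughout, using \eqref{eq:approx} and \eqref{eq:xi}, and apply \eqref{eq:ccw}. The result is
\[
\Big\langle\tilde u-\frac{\kappa}{\gamma_2}h,\ \tilde u-\gamma_1h\Big\rangle\le C\vartheta(\|\tilde u\|+\vartheta).
\]
We have $\kappa g/\gamma_2=k_c/k_g<1$ and $\gamma_1g<1$. By the Cauchy--Schwarz inequality, the left side is at least
\[
\Big(\|\tilde u\|-\frac{\kappa}{\gamma_2}\|h\|\Big)\big(\|\tilde u\|-\gamma_1\|h\|\big)\ge\Big(1-\frac{k_c}{k_g}\Big)(1-\gamma_1g)\|\tilde u\|^2 .
\]
Together with \eqref{eq:xi}, this proves
\begin{equation}\label{eq:L2}
\E\int_0^T(\tilde u^2+\xi_2^2)\,dt\le C(1+T/N).
\end{equation}

\step{Step 4. Conclusion.} For $N=\infty$, the function $\tilde u$ is square integrable by \eqref{eq:L2} and Lipschitz by Lemma~\ref{lem:W}, so it tends to $0$. As $u^*>0$, this gives $I\to I^*$. Then \eqref{eq:W} and \eqref{eq:dev} give $\delta(t)\to0$, and Theorem~\ref{th:main} makes the convergence exponential.

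For finite $N$, Theorem~\ref{th:finite} applies by Proposition~\ref{prop:ex}, and $\xi_2^2$ is bounded by a multiple of $\Lambda$. Dividing \eqref{eq:L2} by $T$ and letting $T\to\infty$ proves (b).
\end{proof}

\subsection{Robust stabilization result}

\begin{corollary}
Let $\gamma_1^-,\gamma_2^-,b^-,\mu^->0$ and
\[
0<k_c\le2\gamma_1^-\gamma_2^-+\gamma_2^-\left(\frac{1}{\sqrt{8b^-\gamma_2^-\mu^-}}+\frac{1}{8\gamma_2^-\mu^-}\right)^{-1}.
\]
Then statements (a) and (b) of Theorem~\ref{th:global} hold for all $\gamma_1\ge\gamma_1^-$, $\gamma_2\ge\gamma_2^-$, $b\ge b^-$ and $\mu_*\ge\mu^-$, with constants that may depend on these parameters.
\end{corollary}
\begin{proof}
We have $\sigma^2/(\sigma+b)=(1/\sigma+1/(8\gamma_2\mu_*))^{-1}$. The lower bound in \eqref{eq:kg} is therefore increasing in each of the four parameters.
\end{proof}

\subsection{Example}

Take $b=3$, $\gamma_1=2$ and $\gamma_2=1$, as in \cite{BK18}, so that $k_{\rm BK}\simeq19.8$. The bounds \eqref{eq:lower}, \eqref{eq:upper}, \eqref{eq:kg} and \eqref{eq:eq} give the following values.
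\begin{center}
\begin{tabular}{c|c|c|c|c}
$\mu_*$ & critical gain & global bound & variance & variance bound of \cite{BK18}\\\hline
$5$ & $24.9<k_*<49.4$ & $k_g>12.5$ & $v^*<2.33$ & $3.59$\\
$24$ & $51<k_*<72.5$ & $k_g>25.3$ & $v^*<4.5$ & $16.25$\\
$150$ & $123<k_*<143$ & $k_g>61.1$ & $v^*<10.5$ & $100.25$
\end{tabular}
\end{center}
For $\mu_*=150$, the gain $k_c=60$ is about three times $k_{\rm BK}$. It gives global convergence of the infinite population and a stationary output variance $O(1/N)$. With $k_c=150$, the infinite population is not locally exponentially stable, yet every finite population still tracks the reference in expectation.

\subsection{Concluding remarks}

Theorem~\ref{th:main} is exact but local. Theorem~\ref{th:global} does not address the range $k_g\le k_c<k_*$, and $k_g$ can be smaller than $k_{\rm BK}$ for small references, as happens for $\mu_*=5$ above. The rate in Theorem~\ref{th:finite} is not claimed to be uniform in $N$. All the results assume continuous measurement without delay and the absence of basal production.

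\end{document}
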